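# From Uniqueness to Linkability: Per-User Thresholds for Sporadic Location Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A few location records usually make a person unique in a dataset. That does not tell us whether her accounts in two datasets can be linked. Existing sharp thresholds for linking rely on records that are Gaussian, ergodic, or otherwise known to have concentrated likelihood ratios, and they assign one threshold to the whole population.

We determine who can be linked under an arbitrary known mobility law. We assume that $n$ users move independently, that a fixed number of domains record visits independently with probabilities bounded away from one, and that the numbers of bins and of visits per user are $n^{o(1)}$. Each user then has her own sharp threshold. For two domains sampling one trajectory at rates $\mu_1,\mu_2$, it is
$$F(\mu_1)+F(\mu_2)-F(\mu_1+\mu_2)=\ln n,$$
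where $F(\mu)$ is the mean log-size of the crowd in which a rate-$\mu$ sample makes her unique. This holds for all but a vanishing fraction of users, up to factors $1\pm o(1)$ in the rates and in $\ln n$. The size restriction cannot be relaxed to any power of $n$. We also treat a growing number of identical domains. For histories of polylogarithmic size, enough such domains make uniqueness and linkability coincide.

## 1. INTRODUCTION

A phone operator, a bank and a photo service each see a small part of a person's movements. Whether these parts can be joined decides whether a pseudonym protects her. Riederer, Kim, Chaintreau, Korula and Lattanzi [11] modeled the parts as independent sporadic observations of the same hidden visits. They stressed that being unique in one dataset is different from being linkable across two, and asked under which conditions linking succeeds. For independent Poisson visits, they showed that true pairs have a higher expected score than false pairs. They closed by asking what sleep, commuting and other time dependencies would change.

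Three difficulties stand in the way of a general answer. First, visits may depend on each other in arbitrary ways, so the optimal score is not a sum over bins and no law of large numbers applies to it. Second, people differ, so a population average such as mutual information may describe nobody. Third, a long record may contain little evidence, so concentration bounds that grow with its length are of no use.

We overcome all three using the randomness of the recording alone. Our main ingredient is a comparison of two independent samples of the same history: *the slightly sparser sample rarely contains much more evidence than the denser one*. This holds for every mobility law on a finite set of histories, with an error logarithmic in the numbers of bins and visits.

Our contributions are as follows. Users are independent and the law is known throughout.

- **A sharp threshold for each user** (Theorem 1). It holds for any fixed number of domains and any mobility law with $n^{o(1)}$ bins and visits. It is an explicit function of the user's uniqueness.
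- **A threshold for many identical domains** (Theorem 2). Its error terms are polylogarithmic in their number. For histories of polylogarithmic size, enough domains close the gap between uniqueness and linkability (Corollary 1).
- **A conservation law** (Theorem 4). For trajectories, time dependencies only move linkability from some sampling rates to others.
- **A closed form for self-similar motion** (Theorem 5), under ergodicity and finite-entropy conditions. For exactly observed planar Brownian motion, the threshold is $\log_4 n$ records per domain.

## 2. RELATED WORK

The uniqueness of mobility traces has been measured at scale [7, 16], and the feasibility of matching them has been estimated empirically [9]. We keep the observation model of [11] and remove its assumption on how visits arise.

The theory of database alignment provides thresholds for particular record laws. Cullina, Mittal and Kiyavash [5] give a general sufficient condition for matching everyone, with a converse for independent coordinates. Shirani, Garg and Erkip [12] treat stationary ergodic records, and [6, 15] treat Gaussian ones.

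The closest work is that of Wang and Hu [14]. For a fixed number of domains, they express the threshold by the max–min formula of info-clustering [4]. They cover Gaussian laws, product laws, and laws whose likelihood ratios satisfy a tail condition. They also give some extensions to a growing number of domains. We use their decoder and the same max–min operation. The difference is that we *prove* concentration from sporadic recording, for an arbitrary hidden law. It holds around a value that depends on the user, so we also need a converse that applies user by user.

Our coupling follows Marton's sequential method [10]. Comparing two sampling probabilities to obtain dimension-free bounds is an idea found in Talagrand [13]. Our use of the chain rule resembles the shifted composition method [1]. Theorem 4 is related to the area theorem of coding theory [2]. Theorem 5 uses the familiar scaling of entropy for self-similar processes (see [8]).

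## 3. RECONCILIATION UNDER ARBITRARY MOBILITY

### 3.1 Problem Formulation

There are $n\ge2$ users and $m\ge2$ domains. A user's account in domain $j$ holds a record $X^j$. The vectors $(X^1,\dots,X^m)$ are i.i.d. across users, and each domain lists its accounts in an independent uniform order.

An algorithm knows the law and reads all $m$ lists. For each account of domain 1, it names at most one account of domain 2. A user is *linked* if the account named for her is hers. Probabilities refer to one fixed user, so they equal expected fractions of the population. Constants in our non-asymptotic $O(\cdot)$ bounds are absolute.

Let $P_A$ be the law of $X^A=(X^j)_{j\in A}$. A *grouping* $\mathcal P$ is a partition of a nonempty set $S=S(\mathcal P)\subseteq[m]$. At most $\binom ma a!\le m^a$ groupings have $|S|=a$. The *score* of a grouping is
$$i(\mathcal P)=\ln\frac{P_S(X^S)}{\prod_{A\in\mathcal P}P_A(X^A)}.$$
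For a function $f$ on groupings, put
$$\Phi(f)=\max_{S\supseteq\{1,2\}}\ \min_{S(\mathcal P)=S,\ |\mathcal P|\ge2}\ \frac{f(\mathcal P)}{|\mathcal P|-1}.$$

### 3.2 Mobility Model and Assumptions

Let $B$ be a finite set of (location, time) bins. A *history* $v$ specifies the number $v^j_b\in\{0,\dots,D\}$ of visits to bin $b$ that domain $j$ could record. Each user draws her history $V$ from a law $\Pi$. **This law is arbitrary**, and it may depend on $n$.

Domain $j$ records each of these visits independently with probability $p_j\in(0,1)$. Its record is the vector of counts $X_b^j\sim\mathrm{Bin}(V_b^j,p_j)$. Domains are *identical* if $V^1=\dots=V^m$ and $p_1=\dots=p_m$. Size enters our bounds only through
$$K=D|B|\sum_jp_j,\qquad L=\ln(K+4m)\ge2.$$

The *uniqueness* of $v$ in a set $A$ of domains is the divergence between her records and those of the population:
$$U_v(A)=\mathrm{KL}\big(P_A(\cdot\mid v)\,\|\,P_A\big).$$
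Since domains are independent given the history,
$$c_v(\mathcal P):=\mathbb E[i(\mathcal P)\mid V=v]=\sum_{A\in\mathcal P}U_v(A)-U_v(S).$$
The user's *capacity* is $C_v=\Phi(c_v)$. For two domains,
$$C_v=U_v(\{1\})+U_v(\{2\})-U_v(\{1,2\}).$$

*Scope of the model:* The law $\Pi$ can mix any kinds of people, with any routines and memory. Letting $V^j$ depend on $j$ allows noise, different resolutions, and services used only in certain places. The Poisson model of [11] is covered after truncation at a level $D$ that no user is likely to reach.

## 4. ALGORITHM AND ANALYSIS

### 4.1 Algorithm and Guarantees

A *tuple* is a nonempty set of accounts, at most one per domain. We use the partition test of [14]. For $m=2$, its score is the edge weight of [11], computed under $\Pi$.

> **Algorithm 1** (margin $x>0$). For each account $a$ of domain 1:
>
> 1. Search the tuples of positive likelihood that contain $a$ and an account of domain 2.
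> 2. Accept a tuple if $i(\mathcal P)\ge(|\mathcal P|-1)(\ln n+x)$ for every partition $\mathcal P$ of its domains.
> 3. If some tuple is accepted, name its domain-2 account.

For fixed $m$, this takes polynomially many likelihood evaluations.

Fix $\Delta>0$ and $0<\varepsilon\le1/2$ with $(1+\varepsilon)p_j<1$ for all $j$. A superscript $\pm$ means that a quantity is computed with recording probabilities $(1\pm\varepsilon)p_j$. The data themselves always use $p_j$.

**THEOREM 1.** *Let $\omega=mL\ln m/(\varepsilon\Delta)$. For every mobility law:*

*(a) Algorithm 1 with margin $\Delta/2$ satisfies*
$$\Pr[C_V^-\ge\ln n+\Delta,\ \text{not linked}]=O(\omega).$$

*(b) Every algorithm satisfies*
$$\Pr[C_V^+\le\ln n-\Delta,\ \text{linked}]=O(\sqrt\omega).$$

Suppose that $m$ is fixed, $K=n^{o(1)}$, and the $p_j$ are bounded away from one. Take $\varepsilon=(L/\ln n)^{1/3}$ and $\Delta=\varepsilon\ln n$. Then $\varepsilon$ and $\omega$ vanish, uniformly over all laws. Outside this narrow window, a user's history decides whether she can be linked, regardless of which visits happen to be recorded.

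For identical domains, write $U_v(a)$ for the uniqueness in any $a$ of them, and put
$$G_v=\frac{mU_v(1)-U_v(m)}{m-1}.$$
The *Bayes rule* names the partner with the largest posterior probability. We do not claim that it is efficient.

**THEOREM 2.** *Suppose the domains are identical, and let $\omega=L\ln^2m/(\varepsilon\Delta)$. For every mobility law:*

*(a) The Bayes rule satisfies $\Pr[G_V^-\ge\ln n+\Delta,\ \text{not linked}]=O(\sqrt\omega)$.*

*(b) Every algorithm satisfies $\Pr[G_V^+\le\ln n-\Delta,\ \text{linked}]=O(\sqrt\omega)$.*

This threshold is sharp whenever $L\ln^2m=o(\ln n)$. The proof is in Appendix 8.2.

**COROLLARY 1.** *If also $m-1\ge|B|\ln(D+1)$, Theorem 2 holds with $U_V(1)$ in place of $G_V$.*

PROOF. Data processing gives $U_v(1)\le U_v(m)$. Since $P_{[m]}\ge\Pi(v)P_{[m]}(\cdot\mid v)$, we have $U_v(m)\le\ln(1/\Pi(v))$. So
$$U_V(1)-G_V=\frac{U_V(m)-U_V(1)}{m-1}$$
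is nonnegative. Its mean is at most 1, because the entropy of $V$ is at most $|B|\ln(D+1)$. It therefore exceeds $\Delta/2$ with probability at most $2/\Delta$. Apply Theorem 2 with $\Delta/2$. □

The corollary gives a sharp threshold when $\ln(mD)=o((\ln n)^{1/3})$. In that range, uniqueness in one domain is the criterion for linking, although every dataset is anonymous.

### 4.2 Relation to the Posterior

We first show that the realized value $\Phi(i)$ decides whether a user can be linked. This subsection applies to any record law with a density with respect to a product measure.

A *clustering* is a partition of all $mn$ accounts into tuples. It is *complete* if every tuple has size $m$. Give a tuple $y$ with domains $A$ and records $x_y$ the weight $w(y)=nP_A(x_y)$. The weight of a collection of tuples is the product of their weights. Given the data, the true clustering is distributed over complete clusterings in proportion to $w$.

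Let $Z$ be a fresh draw from this posterior. It cuts the accounts of user $u$ into pieces, defining a partition $\mathcal P_u(Z)$ of $[m]$. Write $1\sim2$ when domains 1 and 2 share a block. For every algorithm and every event $E$ about the user's history and records,
$$\Pr[E,\ \text{linked}]^2\le\Pr[E,\ 1\sim2].\tag{1}$$

This is the standard resampling argument. Condition on the data and the algorithm's coins, and fix an account of domain 1. Let $z$ be the probability that its owner satisfies $E$ and is linked. Independently of the truth, $Z$ agrees with the algorithm on this account with probability at least $z$. So $E$ and $1\sim2$ hold together with probability at least $z^2$. Averaging and Jensen's inequality give (1).

Let $w_u(\mathcal P)$ be the weight of the accounts of $u$ when they are cut along a partition $\mathcal P$ of $[m]$. Define her *defect* by
$$\mathrm{def}_u(Z)=\ln\max_{\mathcal P}w_u(\mathcal P)-\ln w_u(\mathcal P_u(Z))\ge0.$$

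**LEMMA 1.** $\mathbb E\,\mathrm{def}_u(Z)\le4m\ln m$.

PROOF. Let $W$ be the total weight of the complete clusterings, and $W^+$ that of all clusterings. The data have density $W/(n^n(n!)^{m-1})$.

For feasible counts $(n_A)$, there are $(n!)^m/\prod_An_A!$ clusterings with $n_A$ tuples on each nonempty domain set $A$. The weight of each integrates to $n^{\sum_A n_A}$. Since $\sum_A|A|n_A=mn$ and $n!\le n^n$,
$$\mathbb E\frac{W^+}{W}\le\sum_{(n_A)}\prod_A\frac{n^{n_A}}{n_A!}\le m^{mn}\exp\Big(n\sum_Am^{-|A|}\Big)\le m^{mn}e^{2n}.$$

Cut a tuple $y$ of size $m$ into pieces by true owner. Let $\rho_y$ be $w(y)$ divided by the weight of these pieces. Distinct owners are independent, so $\mathbb E\rho_y\le n^{1-r}$ when $y$ has $r$ owners.

Let $R_u$ be the sum of $\rho_y$ over such tuples containing the domain-1 account of $u$. Each ownership pattern with $r$ blocks is shared by at most $n^{r-1}$ of them. Hence $\mathbb ER_u\le m^m$.

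A complete clustering $Z$ has weight $\prod_uw_u(\mathcal P_u(Z))\prod_{y\in Z}\rho_y$. Therefore
$$\sum_Z\frac{w(Z)}W\,e^{\sum_u\mathrm{def}_u(Z)}=\frac{\prod_u\max_{\mathcal P} w_u(\mathcal P)}{W}\sum_Z\prod_{y\in Z}\rho_y\le\frac{W^+}W\prod_uR_u.$$
Take logarithms and expectations. Apply Jensen's inequality to the posterior average on the left, and to each factor on the right. This gives
$$\sum_u\mathbb E\,\mathrm{def}_u(Z)\le n(2m\ln m+2)\le4nm\ln m.$$
All users have the same expected defect. □

**LEMMA 2.** *Let $x>0$.*

*(a) Algorithm 1 with margin $x$ satisfies $\Pr[\Phi(i)\ge\ln n+x,\ \text{not linked}]\le2m^me^{-x}$.*

*(b) Every algorithm satisfies $\Pr[\Phi(i)\le\ln n-x,\ \text{linked}]\le\sqrt{4m\ln m/x}$.*

PROOF. (a) This is the union bound of [14]. Some tuple of the user's own accounts is accepted, so an error requires an accepted tuple with several owners. A tuple with ownership pattern $\mathcal P$ has $\mathbb Ee^{i(\mathcal P)}\le1$. It is thus accepted with probability at most $(ne^x)^{1-|\mathcal P|}$. At most $n^{|\mathcal P|-1}$ such tuples contain her domain-1 account, and there are at most $2m^m$ patterns.

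(b) Suppose $\Phi(i)\le\ln n-x$ and a block $S$ of $\mathcal P_u(Z)$ contains 1 and 2. Some nontrivial partition $\mathcal P$ of $S$ has $i(\mathcal P)\le(|\mathcal P|-1)(\ln n-x)$. Splitting $S$ along it multiplies $w_u$ by $n^{|\mathcal P|-1}e^{-i(\mathcal P)}\ge e^x$. So the defect is at least $x$. Apply Lemma 1, Markov's inequality and (1). □

### 4.3 Proof of the Threshold

It remains to show that the history determines the scores. This is the central step.

**THEOREM 3.** *For every mobility law there is a function $\Xi\ge0$ of the user's history and records, with $\mathbb E\,\Xi=O(L\ln m/\varepsilon)$, such that all groupings simultaneously satisfy*
$$c_V^-(\mathcal P)-|S|\,\Xi\ \le\ i(\mathcal P)\ \le\ c_V^+(\mathcal P)+|S|\,\Xi.$$

The proof turns a dense sample into a sparse one by a channel that knows nothing about the user. The channel deletes records at random and very rarely invents one. The next lemma bounds the cost of steering this channel when both samples are biased. Its proof is in Appendix 8.1.

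**LEMMA 3.** *Let $L\ge2$, $0<\theta\le1/2$ and $\tau=1-\theta$. For $k$ in a finite set, let $\pi_k\in(0,1)$, $a_k\in\{0,1\}$ and $\eta_k=\pi_ke^{-L}$. Put*
$$\beta=\bigotimes_k\mathrm{Ber}(a_k\pi_k),\qquad\beta'=\bigotimes_k\mathrm{Ber}(a_k\tau\pi_k).$$
*Let the channel $\kappa$ act independently on bits, keeping a 1 with probability $\tau$ and changing a 0 to a 1 with probability $\eta_k$. Any laws $\nu\ll\beta$ and $\nu'\ll\beta'$ have a coupling $\Gamma$ with*
$$\mathrm{KL}(\Gamma\,\|\,\nu\otimes\kappa)\le\frac{25L}\theta\big(\mathrm{KL}(\nu\|\beta)+\mathrm{KL}(\nu'\|\beta')\big)+2\sum_k\eta_k.$$

Here $\nu\otimes\kappa$ is the joint law of the input and output of $\kappa$. We write $\nu\kappa$ for the output law.

PROOF OF THEOREM 3. *Reduction to two samples.* Let $0<\theta\le1/2$ and $\tau=1-\theta$. Let $\pi_j\le3p_j/2$, with $0<\pi_j<1$. Given $V$, draw independent samples $X$ and $X'$ with probabilities $\pi_j$ and $\tau\pi_j$. In this proof, their laws are $P,P'$ and their scores are $i,i'$. We show that
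$$\mathbb E\max_{\mathcal P}\frac{i'(\mathcal P)-i(\mathcal P)}{|S|}=O(L\ln m/\theta).\tag{2}$$

The maximum is nonnegative, since one-block groupings have score zero. Apply (2) with $(\pi,\theta)=(p,\varepsilon)$, and again with $((1+\varepsilon)p,\ \varepsilon/(1+\varepsilon))$. In each case, take the conditional expectation of the maximum given $V$ and the sample drawn with probabilities $p_j$. The sum of these two conditional expectations is the required $\Xi$.

*The channel.* Encode each sample by bits indexed by $k=(j,b,h)$, where $1\le h\le D$. The bit is 1 if the $h$-th visit exists and is recorded. Given $V$, the two bit vectors have the laws $\beta,\beta'$ of Lemma 3, with $\pi_k=\pi_j$ and $a_k=\mathbf 1\{h\le V_b^j\}$. Also $2\sum_k\eta_k\le3Ke^{-L}\le3$.

The channel $\kappa$ does not depend on $V$. It induces a channel on counts, also written $\kappa$, which sends $x$ to $\mathrm{Bin}(x,\tau)+\mathrm{Bin}(D-x,\pi_je^{-L})$. It acts separately on each domain. Define
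$$\hat\imath(\mathcal P)=\ln\frac{P'_S(X'^S)}{\prod_{A\in\mathcal P}(P_A\kappa)(X'^A)}.$$

*A grouping chosen after sampling.* Let $\mathcal P$ be any function of $(X,X')$. The weights $(2m)^{-|S|}$ sum to at most 1 over all groupings, so the entropy of $\mathcal P$ satisfies
$$\mathrm{Ent}(\mathcal P)\le\mathbb E|S|\,\ln(2m).$$

Let $\nu,\nu'$ be the laws of the two bit vectors given $(V,\mathcal P)$. Both $\mathbb E\,\mathrm{KL}(\nu\|\beta)$ and $\mathbb E\,\mathrm{KL}(\nu'\|\beta')$ are mutual informations with $\mathcal P$ conditional on $V$. Each is therefore at most $\mathrm{Ent}(\mathcal P)$.

Apply Lemma 3, average the couplings over $V$ given $\mathcal P$, and retain only the counts in the domains $S$. The result is a coupling $\Gamma$ of the laws $R,R'$ of $X^S,X'^S$ given $\mathcal P$. By convexity and data processing,
$$\mathbb E\,\mathrm{KL}(\Gamma\|R\otimes\kappa)\le(50L/\theta)\,\mathrm{Ent}(\mathcal P)+3.$$

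Put $P_{\mathcal P}=\bigotimes_{A\in\mathcal P}P_A$, so that $P_{\mathcal P}\kappa=\bigotimes_{A\in\mathcal P}P_A\kappa$. Data processing and the chain rule give
$$\mathrm{KL}(R'\|P_{\mathcal P}\kappa)\le\mathrm{KL}(\Gamma\|P_{\mathcal P}\otimes\kappa)=\mathrm{KL}(R\|P_{\mathcal P})+\mathrm{KL}(\Gamma\|R\otimes\kappa).$$
Moreover,
$$\mathrm{KL}(R'\|P_{\mathcal P}\kappa)=\mathbb E[\hat\imath(\mathcal P)\mid\mathcal P]+\mathrm{KL}(R'\|P'_S),$$
$$\mathrm{KL}(R\|P_{\mathcal P})=\mathbb E[i(\mathcal P)\mid\mathcal P]+\mathrm{KL}(R\|P_S).$$
The term $\mathrm{KL}(R'\|P_S')$ is nonnegative. Conditioning on an event of probability $z$ costs at most $\ln(1/z)$ in divergence, so $\mathbb E\,\mathrm{KL}(R\|P_S)\le\mathrm{Ent}(\mathcal P)$. With $\lambda=52L\ln(2m)/\theta$, we conclude that
$$\mathbb E[\hat\imath(\mathcal P)-i(\mathcal P)]\le(50L/\theta+1)\,\mathrm{Ent}(\mathcal P)+3\le\lambda\,\mathbb E|S|.\tag{3}$$

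*Returning to the true score.* Let
$$\Theta=\max_{A\ne\emptyset}\frac1{|A|}\ln^+\frac{(P_A\kappa)(X'^A)}{P'_A(X'^A)}.$$
Each ratio has mean at most 1. Thus $\Pr[\Theta>t]\le(1+e^{-t})^m-1\le2me^{-t}$ for $t\ge\ln m$, and so $\mathbb E\Theta\le\ln m+2$. Every grouping satisfies $i'\le\hat\imath+|S|\Theta$.

Let $\Lambda=\max_{\mathcal P}(\hat\imath(\mathcal P)-i(\mathcal P)-\lambda|S|)$. Applying (3) to a maximizer gives $\mathbb E\Lambda\le0$. The grouping $\{\{1\}\}$ shows that $\Lambda\ge-\lambda-\Theta$. Hence $\mathbb E\Lambda^+\le\lambda+\mathbb E\Theta$. Finally,
$$i'(\mathcal P)-i(\mathcal P)\le|S|\,(\lambda+\Theta+\Lambda^+)$$
for all groupings, which proves (2). □

PROOF OF THEOREM 1. We may assume $\omega\le1$, so that $\Delta\ge4m\ln m$. Theorem 3 gives
$$C_V^--m\Xi\le\Phi(i)\le C_V^++m\Xi,$$
and $\Pr[m\Xi>\Delta/2]=O(\omega)$. Apply Lemma 2 with $x=\Delta/2$. Its first bound is at most $2e^{-\Delta/4}=O(\omega)$. Its second is $O(\sqrt\omega)$. □

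## 5. COMPARISON AND CASE STUDIES

### 5.1 Trajectories and the Uniqueness Curve

Suppose a history is a trajectory $v=(v_1,\dots,v_T)$ through $Q$ places, and every domain samples its time slots. Then $K$ is $Q$ times the expected number of records per user. Write $p_j=1-e^{-\mu_j}$.

Let a random set $R$ contain each slot independently with probability $1-e^{-\mu}$. Define
$$F_v(\mu)=\mathbb E_R\ln\frac1{\Pi(V_t=v_t\text{ for all }t\in R)}.$$
The quantity inside the logarithm is the size of a crowd in which one person is expected to fit the sampled points. So $F_v$ is a per-user version of the uniqueness measured in [7].

The recorded slots are independent of the trajectory. Hence $U_v(A)=F_v(\sum_{j\in A}\mu_j)$, and for two domains
$$C_v(\mu_1,\mu_2)=F_v(\mu_1)+F_v(\mu_2)-F_v(\mu_1+\mu_2).\tag{4}$$
Uniqueness is the height of the curve $F_v$, and linkability is its failure to be additive. This quantifies the distinction drawn in [11].

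*Many sparse domains.* Let places be independent and uniform, with $Q=2$, $T=\lceil\ln^3n\rceil$ and $p=4\ln n/T$. Then $F_v(\mu)=T(1-e^{-\mu})\ln2$. Two accounts of a user typically share no slot, and two domains link almost nobody. With $m=\lceil2/p\rceil$ domains,
$$G_v\sim2(1+e^{-2})\ln2\cdot\ln n>1.5\ln n.$$
By Theorem 2, almost everybody is then linked.

### 5.2 Routines and Time Dependencies

**THEOREM 4.** *For every trajectory law, every $v$ in its support, and all $a,b>0$,*
$$\int_0^\infty\frac{C_v(as,bs)}{s^2}\,ds=\Big(a\ln\frac{a+b}a+b\ln\frac{a+b}b\Big)\sum_{t=1}^T\ln\frac1{\Pi(V_t=v_t)}.$$

PROOF. The function $F_v$ is a polynomial in $1-e^{-\mu}$ with no constant term. Its linear coefficient is the sum on the right. So $g(\mu)=F_v(\mu)/\mu$ tends to that sum at zero, and to zero at infinity. By (4), the integrand is
$$a\,\frac{g(as)-g((a+b)s)}s+b\,\frac{g(bs)-g((a+b)s)}s.$$
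Apply Frullani's formula, $\int_0^\infty(g(xs)-g(ys))\,ds/s=(g(0)-g(\infty))\ln(y/x)$. □

The right side depends only on the popularity of the bins that the user visits. This gives an answer to the closing question of [11]. With popularities fixed, a time dependency that raises her capacity at some rates must lower it at others.

For example, suppose users choose $T_0$ independent uniform places and repeat them periodically, where $T_0$ divides $T$. Then
$$C_v(\mu_1,\mu_2)=T_0\,(1-e^{-\mu_1T/T_0})(1-e^{-\mu_2T/T_0})\ln Q.$$
Compared with independent slots, repetition multiplies capacity by $T/T_0$ at very low rates. It divides capacity by the same factor at very high rates.

### 5.3 Continuous Motion Without Coincidences

Let $(M_t)$ be a right-continuous process in $\mathbb R^d$ with $M_0=0$ and stationary increments. Assume it is *self-similar*: for some $H>0$, the processes $(M_{ct})$ and $(c^HM_t)$ have the same law for every $c>0$.

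Sampling it at unit-rate Poisson times gives a stationary sequence of (time gap, displacement) pairs. Assume that this sequence is ergodic, has joint densities with finite differential entropies, and has a finite entropy rate. These conditions hold for Brownian motion ($H=1/2$) and isotropic $\alpha$-stable Lévy flights ($H=1/\alpha$), where the pairs are i.i.d.

**THEOREM 5.** *Let users follow independent copies of a fixed such process. Two domains record exact positions at independent Poisson times in $[0,1]$, with integer means $k_1,k_2$, both of order $\ln n$. Fix $\delta>0$, and put*
$$N^*=\binom{k_1+k_2}{k_1}^{dH}.$$
*If $N^*\ge n^{1+\delta}$, an expected fraction $1-o(1)$ of users can be linked. If $N^*\le n^{1-\delta}$, every algorithm links an expected fraction $o(1)$.*

PROOF. Barron's theorem [3] states that, for a stationary ergodic sequence with such densities $f_N$, the variable $-N^{-1}\ln f_N$ converges almost surely to the entropy rate. Remove the exponential densities of the gaps using the law of large numbers. At unit rate, the log-density of the first $N$ positions given their times is then $-Nh+o(N)$, for a finite constant $h$.

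A rate-$k$ sample on $[0,1]$ is a rescaled unit-rate sample on $[0,k]$, with space shrunk by $k^H$. If it has $N$ points, its conditional log-density is $N(dH\ln k-h)+o_P(k)$.

Apply this to the two records, of sizes $N_1,N_2$, and to their union, which has rate $k_1+k_2$. The densities of the times cancel in the score, and so does $h$. By Stirling's formula,
$$\Phi(i)=dH\sum_{j=1}^2N_j\ln\frac{k_1+k_2}{k_j}+o_P(\ln n)=\ln N^*+o_P(\ln n).$$
Apply Lemma 2 with $x=\frac\delta2\ln n$. □

For planar Brownian motion with equal rates, the threshold is $\log_4n$ records per domain, whatever the diffusion constant. Almost surely, no two records share a time or a place.

### 5.4 The Size Restriction Is Necessary

Fix $\gamma>0$ and an integer $T>1/\gamma$. Let places be independent and uniform among $Q=\lceil n^\gamma\rceil$, and take $m=2$ and $p_1=p_2=p$. Then $K$ has order $n^\gamma$, and every user has capacity $p^2T\ln Q$.

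The score is $\ln Q$ times the number of slots recorded twice. By Lemma 2, the best probability of linking lies between $p^{2T}-o(1)$ and $1-(1-p^2)^T+o(1)$. It stays away from 0 and 1 for every fixed $p\in(0,1)$. Thus sharp thresholds can fail as soon as $K$ is any fixed power of $n$.

## 6. CONCLUSION

For independent users with histories of subpolynomial size, sporadic recording is enough to give each person a sharp linking threshold. Her uniqueness curve determines that threshold under every mobility law. For small histories and enough identical domains, uniqueness itself becomes the criterion.

The results describe an adversary who knows the law, and they allow a vanishing fraction of errors. The impossibility statements also apply to less informed adversaries. Two questions remain open here. Which mobility laws allow an efficient algorithm at the many-domain threshold? What replaces formula (4) when people travel together?

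## 7. REFERENCES

[1] J. Altschuler and S. Chewi. Shifted composition I: Harnack and reverse transport inequalities. arXiv preprint, 2023.

[2] A. Ashikhmin, G. Kramer, and S. ten Brink. Extrinsic information transfer functions: model and erasure channel properties. *IEEE Trans. Information Theory*, 2004.

[3] A. Barron. The strong ergodic theorem for densities: generalized Shannon–McMillan–Breiman theorem. *Annals of Probability*, 13(4), 1985.

[4] C. Chan, A. Al-Bashabsheh, Q. Zhou, T. Kaced, and T. Liu. Info-clustering: a mathematical theory for data clustering. *IEEE Trans. Molecular, Biological and Multi-Scale Communications*, 2016.

[5] D. Cullina, P. Mittal, and N. Kiyavash. Fundamental limits of database alignment. arXiv:1805.03829, 2018.

[6] O. Dai, D. Cullina, and N. Kiyavash. Database alignment with Gaussian features. In *AISTATS*, 2019.

[7] Y.-A. de Montjoye, C. Hidalgo, M. Verleysen, and V. Blondel. Unique in the crowd: the privacy bounds of human mobility. *Scientific Reports*, 3, 2013.

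[8] C. Granero-Belinchón, S. Roux, and N. Garnier. Information theory for non-stationary processes with stationary increments. arXiv:1912.03172, 2019.

[9] D. Kondor, B. Hashemian, Y.-A. de Montjoye, and C. Ratti. Towards matching user mobility traces in large-scale datasets. arXiv:1709.05772, 2017.

[10] K. Marton. A simple proof of the blowing-up lemma. *IEEE Trans. Information Theory*, 1986.

[11] C. Riederer, Y. Kim, A. Chaintreau, N. Korula, and S. Lattanzi. Linking users across domains with location data: theory and validation. In *WWW*, 2016.

[12] F. Shirani, S. Garg, and E. Erkip. A concentration of measure approach to database de-anonymization. arXiv:1901.07655, 2019.

[13] M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS*, 81, 1995.

[14] R. Wang and J. Hu. Shared information governs multi-view planted matching. arXiv:2611.32892, 2026.

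[15] T. Wee, K. Yang, Z. Fan, and C. Mao. Geometric planted matchings in high dimensions: the power of multiple views. arXiv:2607.09026, 2026.

[16] H. Zang and J. Bolot. Anonymization of location data does not work: a large-scale measurement study. In *MobiCom*, 2011.

## 8. APPENDIX

### 8.1 Proof of Lemma 3

Generate both vectors one coordinate at a time. Let $q$ and $q'$ be the probabilities of a 1 under $\nu$ and $\nu'$, given each vector's own past. Couple the two bits monotonically. This produces the correct marginals.

By the chain rule, $\mathrm{KL}(\Gamma\|\nu\otimes\kappa)$ is the expected sum of the one-coordinate costs. The cost $\gamma$ of a coordinate is the divergence of its monotone coupling from $\mathrm{Ber}(q)\otimes\kappa$.

If $q=q'=0$, then $\gamma=-\ln(1-\eta)\le2\eta$. This covers all coordinates with $a_k=0$. For the others, write $\mathrm{kl}$ for Bernoulli divergence, and put
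$$\delta=\mathrm{kl}(q,\pi)+\mathrm{kl}(q',\tau\pi).$$
The expected sum of these terms is $\mathrm{KL}(\nu\|\beta)+\mathrm{KL}(\nu'\|\beta')$. It is therefore enough to prove $\gamma\le25L\delta/\theta+2\eta$.

We use the standard bounds
$$(\sqrt x-\sqrt y)^2\le x\ln\frac xy-x+y\le\mathrm{kl}(x,y)\le\frac{(x-y)^2}{y(1-y)}.\tag{5}$$
They imply $(\sqrt{q'}-\sqrt{\tau q})^2\le2\delta$. Hence $g=q'-\tau q$ satisfies $g^2\le8\max(q,q')\,\delta$.

*Case $q'\le q$, with $q>0$.* Here
$$\gamma\le q\,\mathrm{kl}(q'/q,\tau)+2\eta\le\frac{g^2}{q\tau\theta}+2\eta\le\frac{16\delta}\theta+2\eta.$$

*Case $q'>q$.* Now $g\ge\theta q'$, so $g\le8\delta/\theta$. Since $(q'-q)/(1-q)\le q'$,
$$\gamma=q\ln\frac1\tau+(1-q)\,\mathrm{kl}\Big(\frac{q'-q}{1-q},\eta\Big)\le2\theta q+(q'-q)\Big(L+\ln\frac{q'}\pi\Big)+2\eta.$$
Both $\theta q$ and $q'-q$ are at most $g$. If $q'\le e^2\tau\pi$, the term $(q'-q)\ln(q'/\pi)$ is at most $2g$. Otherwise it is at most $q'\ln(q'/(\tau\pi))\le2\delta$, by (5). Since $L\ge2$,
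$$\gamma\le(L+4)g+2\delta+2\eta\le25L\delta/\theta+2\eta.\qquad\square$$

### 8.2 Proof of Theorem 2

*Uniqueness is nearly concave.* Fix either perturbed recording probability. Write $U_a=U_V(a)$, with $U_0=0$, and put
$$d_a=U_a-U_{a-1},\qquad\zeta=\max_{1\le a\le b\le m}(d_b-d_a)\ge0.$$
By symmetry of the domains, for $a\le b$,
$$d_b-d_a=\mathbb E\left[\ln\frac{P(X^1\mid X^2,\dots,X^a)}{P(X^1\mid X^2,\dots,X^b)}\ \middle|\ V\right].$$
The ratio has unconditional mean at most 1. Jensen's inequality gives $\mathbb Ee^\zeta\le m^2$, and then $\mathbb E\zeta\le2\ln m$.

The sequence $\bar U_a=\sum_{b=1}^a\min_{c\le b}d_c$ is concave, and
$$U_a-(a-1)\zeta\le\bar U_a\le U_a\qquad(1\le a\le m).\tag{6}$$

*Part (b).* Use the larger recording probability. The sequence $aU_1-\bar U_a$ is convex and vanishes at $a=1$. By (6),
$$aU_1-U_a\le\frac{a-1}{m-1}(mU_1-\bar U_m)\le(a-1)(G_V^++\zeta).$$

Let $E=\{G_V^+\le\ln n-\Delta\}$, and let $\mathcal P_u(Z)$ have $r$ blocks. Split every block into singletons, and apply Theorem 3 within each block. On $E$, this gives
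$$\mathrm{def}_u(Z)\ge(m-r)\Delta-m(\Xi+\zeta).$$

The fraction of pairs of domains that share a block is $\sum_A|A|(|A|-1)/(m(m-1))\le(m-r)/(m-1)$. By symmetry and Lemma 1,
$$\Pr[E,\ 1\sim2]\le\frac{4m\ln m+m\,\mathbb E(\Xi+\zeta)}{(m-1)\Delta}=O(\omega).$$
Inequality (1) finishes this part.

*Part (a): choosing how many domains to use.* Use the smaller recording probability. We find, for each user, a number of domains at which separating many pairs of her accounts forces a large defect.

Let $t=\lceil\log_2m\rceil$. Define $m_t=m$ and $m_{k-1}=\lceil m_k/2\rceil$, so that $m_0=1$. Put
$$\alpha=\frac\Delta{4t},\qquad\varphi(a)=\frac{\bar U_a-\ln n}a.$$

Suppose $G_V^-\ge\ln n+\Delta$. By (6), $\varphi(1)-\varphi(m)\ge\Delta/2$. So the first minimizer $k$ of $\varphi(m_k)+k\alpha$ over $0\le k\le t$ is positive. Let $E_k$ be the event that $G_V^-\ge\ln n+\Delta$ and the minimizer is $k$. These events are disjoint and depend only on $V$.

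On $E_k$, put $s=m_k$, $s'=m_{k-1}$ and $h(a)=a(\varphi(a)-\varphi(s))$. The sequence $h$ is concave, with
$$h(1)\ge\alpha,\qquad h(s')\ge\alpha s',\qquad h(s)=0.$$
Since $s'\ge s/2$, it follows that
$$h(a)\ge\alpha\min(a,s-a)\ge\alpha\,a(s-a)/s\qquad(1\le a\le s).$$

*Part (a): the posterior keeps her accounts together.* Draw $Z$ from the posterior given only the first $s$ domains, and let $\mathcal P=\mathcal P_u(Z)$. Let $\sigma$ be the fraction of pairs of these domains that $\mathcal P$ separates. Compare $\mathcal P$ with the one-block partition. On $E_k$, Theorem 3 and (6) give
$$\begin{aligned}
\mathrm{def}_u(Z)&\ge i(\mathcal P)-(|\mathcal P|-1)\ln n\\
&\ge\sum_{A\in\mathcal P}h(|A|)-s(\Xi+\zeta)\\
&\ge\alpha(s-1)\sigma-s(\Xi+\zeta).
\end{aligned}$$

Let $z_k$ be the posterior probability, given the first $m_k$ domains, of the true domain-2 partner of her domain-1 account. By symmetry, $\mathbb E[\mathbf 1_{E_k}\sigma]=\mathbb E[\mathbf 1_{E_k}(1-z_k)]$. Apply Lemma 1 with $m_k$ domains, and sum over $k$. Since $\ln m\le L$,
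$$\sum_{k=1}^t\mathbb E[\mathbf 1_{E_k}(1-z_k)]\le\frac2\alpha\big(4t\ln m+\mathbb E\,\Xi+\mathbb E\zeta\big)=O(\omega).\tag{7}$$

*Part (a): the Bayes rule.* We may assume $\omega<1/4$. Call a domain-1 account *settled* if, for some $k\ge1$, one candidate has posterior probability at least $1-\sqrt\omega$ given the first $m_k$ domains. By (7) and Markov's inequality,
$$\Pr[G_V^-\ge\ln n+\Delta,\ \text{not settled}]=O(\sqrt\omega).$$

Consider the rule that names this candidate at the first such $k$. Whether it stops at $k$ is determined by the first $m_k$ domains. So the probability that the account is settled and this rule errs is at most $\sqrt\omega$.

Being settled is determined by the data, and the Bayes rule minimizes the error probability given the data. It therefore errs no more often on settled accounts. Adding the two bounds proves (a). □
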